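# A Halpern type proximal point algorithm with an anchor point at the critical distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Halpern type proximal point algorithm on a complete CAT(1) space of diameter at most $\pi/2$, for a convex function with more than one minimiser. The coefficients $\alpha_n$ tend to $0$, the step sizes are bounded away from $0$ and $\infty$, and the anchor point may lie at distance exactly $\pi/2$ from every minimiser. On convex subsets of finite dimensional spheres, and for nonincreasing coefficients, we prove that the algorithm forgets its initial point if and only if an explicit series diverges. If the function grows quadratically towards the anchor point, the exact condition is $\sum\alpha_n^2=\infty$, without restriction on dimension or monotonicity. For nonincreasing coefficients and constant step size, the limit is then the flattest minimiser whenever one exists, but in general all orbits may diverge.

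2020 *Mathematics subject classification.* 52A41, 47J25, 90C25
*Key words and phrases.* CAT(1) space, Halpern type iteration, resolvent, coefficient condition.

## 1 Introduction

The proximal point algorithm approximates a minimiser of a convex function by iterating resolvents. In its Halpern type modification, each step is followed by a small move towards an anchor point. This erases the influence of the initial point and selects the closest minimiser. The basic result for a positive curvature bound is the following:

**Theorem 1.1** (Kimura–Kohsaka [9]). *Let $X$ be a complete* CAT(1) *space in which all distances are less than $\pi/2$, and let $f\colon X\to\,]-\infty,\infty]$ be proper, lower semicontinuous and convex, with $\operatorname{Min}f\neq\emptyset$. Suppose that $\inf_n\lambda_n>0$, $\alpha_n\in\,]0,1[$, $\alpha_n\to0$ and $\sum_n\alpha_n^2=\infty$. Then, for any $u,x_1\in X$, the iteration*

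$$x_{n+1}=\alpha_nu\oplus(1-\alpha_n)R_{\lambda_nf}x_n$$

*converges to the point of $\operatorname{Min}f$ closest to $u$.*

Sudo [12] replaced $\oplus$ by the 1-convex combination and chose the coefficients adaptively, in such a way that

$$\sum_n\left(\alpha_n^2+\alpha_n\cos d(u,R_{\lambda_nf}x_n)\right)=\infty .$$

The squares in this series dominate only when the distance from $u$ is close to $\pi/2$. This leads us to ask what the algorithm does when $d(u,\operatorname{Min}f)=\pi/2$, a case excluded in both papers. It occurs, for instance, in the space of square roots of probability vectors, when the support of $u$ is disjoint from those of the minimisers. All minimisers are then equally close to $u$. Does the algorithm still forget its initial point, and if so, which minimiser does it select?

We allow $\operatorname{diam}X\le\pi/2$ and either convex combination. We assume that $\alpha_n\to0$, that $0<\inf\lambda_n\le\sup\lambda_n<\infty$, and that $f$ has more than one minimiser. With the normalisation $\min f=0$, put

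$$V(\varepsilon)=\sup_{z\in X}\left(\varepsilon\cos d(u,z)-f(z)\right).$$

We say that the algorithm forgets its initial point if the distance between any two orbits, started at arbitrary times, tends to $0$. Our results are as follows.

- If $X$ is a convex subset of a finite dimensional sphere and $\{\alpha_n\}$ is nonincreasing, the algorithm forgets its initial point if and only if $\sum V(\alpha_n)=\infty$ (Theorem 3.5). No regularity of $f$ is required.
- If $f$ grows quadratically towards an anchor point at distance $\pi/2$, the criterion is $\sum\alpha_n^2=\infty$, for every $X$ and without monotonicity (Theorem 3.6). Thus the hypothesis of Theorem 1.1 is exact at the critical distance.
- At the critical distance, if $\{\alpha_n/\lambda_{n+1}\}$ is nonincreasing and $\sum V(\alpha_n)=\infty$, every orbit converges to the flattest minimiser, provided that it exists (Theorem 4.1). It exists for semialgebraic $f$ with $V\not\equiv0$.
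- For every nonincreasing $\{\alpha_n\}$ with $\sum\alpha_n^2=\infty$ and constant step size, there is a function of quadratic growth on an octant of $\mathbb S^2$ for which no orbit converges (Theorem 4.4).

Summability conditions like $\sum V(\alpha_n)<\infty$ were used as hypotheses for hierarchical minimisation in Hilbert spaces by Cabot [6] and by Attouch and Czarnecki [2]. Our treatment of a convergent series follows their idea. The main work here concerns a divergent series, for which positive curvature contracts the orbits although the distance from $u$ is constant on $\operatorname{Min}f$.

## 2 Preliminaries

Throughout, $X$ is a complete CAT(1) space with $\operatorname{diam}X\le\pi/2$. For $x,y\in X$ and $l=d(x,y)$, the point $tx\oplus(1-t)y$ lies on the geodesic $[x,y]$ at distance $tl$ from $y$, and

$$\cos d(tx\oplus(1-t)y,z)\sin l\ge\cos d(x,z)\sin(tl)+\cos d(y,z)\sin((1-t)l).\tag{2.1}$$

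In particular, $\cos d(\cdot,z)$ is concave. We fix $u\in X$ and a proper lower semicontinuous convex function $f$ with $\min f=0$. We write

$$g(z)=\cos d(u,z),\qquad s(x,y)=1-\cos d(x,y),\qquad\sigma(l)=\frac{\sin l}{l},$$

where $\sigma(0)=1$. For $0\le l\le\pi/2$, we have the classical bounds

$$\max\{2/\pi,\cos l\}\le\sigma(l)\le(2+\cos l)/3.\tag{2.2}$$

An asymptotic centre of $\{z_n\}$ is a minimiser of $\limsup_nd(\cdot,z_n)$. The sequence is spherically bounded if the infimum of this function is less than $\pi/2$. It $\Delta$-converges to $z$ if $z$ is the unique asymptotic centre of each subsequence. We use two known results.

**Lemma 2.1** (Bridson–Haefliger [5, Proposition II.1.11]). *Let $z_1,z_2,z_3,z_4$ be the consecutive vertices of a quadrilateral in $X$ of perimeter less than $2\pi$. Then there is a quadrilateral in $\mathbb S^2$ with the same side lengths whose corresponding diagonals are at least $d(z_1,z_3)$ and $d(z_2,z_4)$.*

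**Lemma 2.2** (Espínola–Fernández-León [7]). *A spherically bounded sequence in $X$ has exactly one asymptotic centre.*

Put $\varphi(t)=\tan t\sin t$, with $\varphi(\pi/2)=\infty$. When all distances are less than $\pi/2$, the next lemma is due to Kimura and Kohsaka [8] and Sudo [12, Lemma 2.5]. We check that it holds in our setting.

**Lemma 2.3.** *Let $\lambda>0$ and $d(x,\operatorname{dom}f)<\pi/2$. Then $\lambda f+\varphi(d(\cdot,x))$ has a unique minimiser $y=R_{\lambda f}x$. Moreover, $D=d(x,y)<\pi/2$, and*

$$\frac{\lambda\sigma(l)}{1+\sec^2D}\,(f(y)-f(w))\le\cos l\cos D-\cos d(w,x)$$

*for all $w\in\operatorname{dom}f$, where $l=d(w,y)$.*

*Proof.* The objective is $h=\lambda f+\chi(\cos d(\cdot,x))$, where $\chi(c)=1/c-c$ is convex and $\chi'\le-2$ on $]0,1]$. By (2.1), the midpoint $z''$ of $z,z'\in\operatorname{dom}h$ satisfies

$$h(z'')\le\frac{h(z)+h(z')}2-\left(\cos d(z,x)+\cos d(z',x)\right)\left(\sec\frac{d(z,z')}2-1\right).$$

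Along a minimising sequence, $\cos d(\cdot,x)$ stays away from $0$. Hence every such sequence is Cauchy, which gives existence and uniqueness.

For $l>0$, put $c(t)=(\cos d(w,x)\sin(tl)+\cos D\sin((1-t)l))/\sin l$. Comparing $y$ with $tw\oplus(1-t)y$, we get

$$0\le\lambda t(f(w)-f(y))+\chi(c(t))-\chi(c(0)).$$

Divide by $t$ and let $t\searrow0$. The case $l=0$ is trivial. □

**Corollary 2.4.** *The asymptotic centre of a spherically bounded sequence belongs to every closed convex set containing a tail of the sequence. Consequently, $f(z_n)\to0$ implies $\limsup_ng(z_n)\le\cos d(u,\operatorname{Min}f)$.*

*Proof.* Let $z$ be the centre and $F$ such a set. Lemma 2.3, applied to the indicator function of $F$, gives $y\in F$ with $d(w,y)\le d(w,z)$ for all $w\in F$. Hence $y=z$.

If $g(z_{n_i})\ge\gamma>\cos d(u,\operatorname{Min}f)$ along a subsequence, then the centre of this subsequence lies in $\{g\ge\gamma\}$ and in $\{f\le\delta\}$ for every $\delta>0$. This is impossible. □

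The next two lemmas measure how much each half of an iteration step can separate two points.

**Lemma 2.5.** *Let $y=R_{\lambda f}x$ and $y'=R_{\lambda f}x'$. If $D=d(x,y)$ and $D'=d(x',y')$ are at most $\pi/4$, then*

$$\cos D\cos D'\;s(y,y')\le s(x,x').$$

*Proof.* Put $l=d(y,y')$, $\omega=\cos D+\sec D$ and $P=\cos l-\sec D\cos d(x,y')$. Define $\omega'$ and $P'$ symmetrically. Lemma 2.3 gives $\lambda\sigma(l)(f(y)-f(y'))\le\omega P$ and the symmetric inequality. Hence

$$\omega P+\omega'P'\ge0.$$

This is preserved when the diagonals of the quadrilateral $x,y,y',x'$ are lengthened. By Lemma 2.1, we may therefore suppose that the four points lie in $\mathbb S^2\subset\mathbb R^3$.

Put $v=(\sec D)x-y$ and $v'=(\sec D')x'-y'$. Then $v\perp y$, $|v|=\tan D$ and $P=-\langle v,y'\rangle$, and similarly for $v'$. Thus

$$P+P'=\langle v-v',y-y'\rangle,\qquad|P-P'|=|\langle v-v',y+y'\rangle|\le2|v-v'|.$$

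As functions of $\tan D$, the quantities $\sec D$ and $\omega$ have derivatives $\sin D$ and $\sin^3D$. Since $D,D'\le\pi/4$, we obtain

$$(\sec D-\sec D')^2\le\tfrac12|v-v'|^2,\qquad|\omega-\omega'|\le\tfrac12|v-v'|.$$

Now $(\omega+\omega')(P+P')\ge-(\omega-\omega')(P-P')$ and $\omega+\omega'\ge4$, so $2(P+P')\ge-\frac12|v-v'|^2$. Expanding $|(\sec D)x-(\sec D')x'|^2$ in two ways, we conclude that

$$\sec D\sec D'\,|x-x'|^2=|y-y'|^2+2(P+P')+|v-v'|^2-(\sec D-\sec D')^2\ge|y-y'|^2.$$

This is the assertion, since $|x-x'|^2=2s(x,x')$. □

Let $\alpha\in\,]0,1[$. The 1-convex combination $\alpha u\overset1\oplus(1-\alpha)y$ of Kimura and Sasaki [10] is the maximiser of $\alpha g+(1-\alpha)\cos d(y,\cdot)$. Let $T_\alpha y$ denote either this point or $\alpha u\oplus(1-\alpha)y$. The choice is fixed from now on.

Put $L=d(u,y)$ and place $[u,y]$ isometrically on a great circle. Then $T_\alpha y$ is the point of $[u,y]$ corresponding to $A\bar u+B\bar y$, where

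$$(A,B)=\frac{(\sin\alpha L,\ \sin(1-\alpha)L)}{\sin L}\quad\text{for }\oplus,\qquad(A,B)=\frac{(\alpha,1-\alpha)}{|\alpha\bar u+(1-\alpha)\bar y|}\quad\text{for }\overset1\oplus,$$

and $(A,B)=(\alpha,1-\alpha)$ if $L=0$. For $\overset1\oplus$, this follows from $d(y,z)\ge|L-d(u,z)|$. In both cases,

$$\alpha\le A\le2\alpha,\qquad1-\alpha\le B\le1,\qquad d(y,T_\alpha y)\le\pi\alpha.$$

Estimates related to part (ii) below appear in Piątek [11].

**Lemma 2.6.** *Let $x=T_\alpha y$ and $x'=T_\alpha y'$, with coefficients $(A,B)$ and $(A',B')$. Then:*

(i) *$Ag(z)+B\cos d(y,z)\le\cos d(x,z)\le Ag(z)+B$ for all $z\in X$;*

(ii) *$s(x,x')\le BB's(y,y')$.*

*Proof.* (i) The first inequality is (2.1). For the second, place $\bar z$ on the same great circle, on the same side of $\bar u$ as $\bar y$, at distance $d(u,z)$ from $\bar u$. The triangle inequality gives $\cos d(x,z)\le\langle\bar x,\bar z\rangle\le Ag(z)+B$.

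(ii) By comparison for the triangle $u,y,y'$, we may work in $\mathbb S^2$. For $\overset1\oplus$, we have $x/B-x'/B'=y-y'$, and hence

$$|y-y'|^2=(1/B-1/B')^2+|x-x'|^2/(BB').$$

For $\oplus$, put $t=1-\alpha$, $b(L)=\sin(tL)/\sin L$ and $L'=d(u,y')$. With $\theta$ the angle at $u$,

$$\begin{aligned}s(y,y')&=2\sin^2\tfrac{L-L'}2+\sin L\sin L'(1-\cos\theta),\\ s(x,x')&=2\,b\big(\tfrac{L-L'}2\big)^2\sin^2\tfrac{L-L'}2+b(L)b(L')\sin L\sin L'(1-\cos\theta).\end{aligned}$$

The function $\log b$ is even. It is convex because $(\log b)''=1/\sin^2L-t^2/\sin^2(tL)\ge0$. Therefore $b((L-L')/2)^2\le b(L)b(L')=BB'$, which gives (ii). □

## 3 Dependence on the initial point

From now on,

$$\alpha_n\in\,]0,1[,\qquad\alpha_n\to0,\qquad0<\underline\lambda\le\lambda_n\le\overline\lambda<\infty.$$

An *orbit* starts at any time $m$ from any $x_m$ with $d(x_m,\operatorname{dom}f)<\pi/2$, and is given by

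$$y_n=R_{\lambda_nf}x_n,\qquad x_{n+1}=T_{\alpha_n}y_n\qquad(n\ge m).$$

It is well defined, since $\cos d(x_{n+1},y_n)\ge1-\alpha_n>0$. The algorithm *forgets its initial point* if $d(x_n,x_n')\to0$ for any two orbits. Allowing arbitrary starting times makes this a property of the tails of the parameter sequences.

For an orbit, let $(A_n,B_n)$ be the coefficients of $T_{\alpha_n}y_n$, and put

$$D_n=d(x_n,y_n),\qquad k_n=\frac{A_n}{B_n},\qquad r_n=\frac{\cos D_{n+1}}{B_n},\qquad\nu_n=\frac{\lambda_{n+1}}{B_n(1+\sec^2D_{n+1})}.$$

If $D_{n+1}\le\pi/4$ and $\alpha_n\le1/3$, then

$$\alpha_n\le k_n\le3\alpha_n,\qquad\underline\lambda/3\le\nu_n\le\overline\lambda.\tag{3.1}$$

Let $w\in\operatorname{dom}f$ and $l=d(w,y_{n+1})$. Lemmas 2.3 and 2.6(i) give

$$\nu_n\sigma(l)(f(y_{n+1})-f(w))+k_ng(w)+\cos d(w,y_n)\le r_n\cos l,\tag{3.2}$$

$$\cos d(y_n,y_{n+1})+k_ng(y_{n+1})\le r_n\le1+k_ng(y_{n+1}).\tag{3.3}$$

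Combining them, we get

$$\nu_n\sigma(l)(f(y_{n+1})-f(w))+k_n\big(g(w)-g(y_{n+1})\cos l\big)\le s(w,y_n)-s(w,y_{n+1}).\tag{3.4}$$

In particular, for $w\in\operatorname{dom}f$ and $p\in\operatorname{Min}f$,

$$k_ng(w)-\nu_nf(w)\le k_ng(y_{n+1})+s(w,y_n)-s(w,y_{n+1}),\tag{3.5}$$

$$\tfrac2\pi\nu_nf(y_{n+1})\le k_ng(y_{n+1})+s(p,y_n)-s(p,y_{n+1}).\tag{3.6}$$

**Lemma 3.1.** *Every orbit satisfies $f(y_n)\to0$ and $D_n\to0$. In particular, (3.1) holds for all large $n$.*

*Proof.* Using $y_n$ as a competitor in the definition of $y_{n+1}$, we obtain

$$\varphi(D_{n+1})/\overline\lambda\le f(y_n)-f(y_{n+1})+o(1).\tag{3.7}$$

Fix $p\in\operatorname{Min}f$ and put $G_n=f(y_n)+s(p,y_n)$. Add (3.6) and (3.7), and distinguish the cases $D_{n+1}\le\pi/4$ and $D_{n+1}>\pi/4$. For some $c>0$, this gives

$$G_n-G_{n+1}\ge c\min\{1,f(y_{n+1})\}-o(1).$$

Hence $G_{n+1}\le\max\{G_n,2\}$ for large $n$, so $G=\sup_nG_n$ is finite.

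By (3.7), $f(y_{n-i})\ge f(y_n)-o(1)$ for each fixed $i$. Summing the last display over $j$ consecutive indices, we find that $jc\min\{1,\limsup_nf(y_n)\}\le G$ for every $j$. Thus $f(y_n)\to0$, and (3.7) gives $D_n\to0$. □

The series in the next theorem is suggested by the coefficient rule of [12].

**Theorem 3.2.** *For an orbit, put $\Sigma_n=\sum_{j=m}^{n-1}\alpha_j\cos d(u,y_{j+1})$.*

(i) *If $\{\Sigma_n\}$ is bounded, then the orbit $\Delta$-converges to a minimiser.*

(ii) *Any other orbit satisfies $d(y_n,y_n')\le Ce^{-c\Sigma_n}$ for all large $n$, where $c>0$ depends only on $\overline\lambda/\underline\lambda$ and $C$ is independent of $n$. In particular, if $\Sigma_n\to\infty$ for one orbit, then the algorithm forgets its initial point.*

*Proof.* For $p\in\operatorname{Min}f$, inequality (3.2) gives

$$r_n\cos d(p,y_{n+1})\ge\cos d(p,y_n)+\tfrac2\pi\nu_nf(y_{n+1}).\tag{3.8}$$

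Choose $p=y_{m+1}$ if this point is a minimiser, and any minimiser $p$ otherwise. Then (3.8) shows that $\cos d(p,y_n)>0$ for all $n>m$.

(i) By (3.3), the partial products of $\{r_n\}$ are bounded above. By (3.8), $\cos d(p,y_n)$ stays away from $0$, so $\{y_n\}$ is spherically bounded. By (3.6), $\lim_nd(z,y_n)$ exists for every $z\in\operatorname{Min}f$. By Lemma 3.1 and Corollary 2.4, the asymptotic centre of each subsequence lies in $\operatorname{Min}f$. All these centres therefore minimise $\lim_nd(\cdot,y_n)$ over $\operatorname{Min}f$, and they coincide with the centre of the whole sequence. Since $D_n\to0$, the sequence $\{x_n\}$ has the same $\Delta$-limit.

(ii) Take $n_0$ large, and put $\Lambda_n=\sum_{j=n_0}^{n-1}\log r_j$ and $F_n=\sum_{j=n_0}^nf(y_j)$. Below, $C$ denotes constants independent of $n$. The right-hand side of (3.8) is at least $(1+\frac2\pi\nu_nf(y_{n+1}))\cos d(p,y_n)$. Taking logarithms and summing, we get

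$$\Lambda_n\ge\frac{\underline\lambda}{3\pi}F_n-C.\tag{3.9}$$

Next, (3.2) with $w=y_n$ gives

$$1-\nu_nf(y_n)\le r_n\cos d(y_n,y_{n+1}).\tag{3.10}$$

Since $k_n/r_n\ge A_n\ge\alpha_n$, the first inequality of (3.3) bounds the right-hand side by $r_n^2(1-\alpha_ng(y_{n+1}))$. Taking logarithms again, we get

$$2\Lambda_n\ge\Sigma_n-2\overline\lambda F_n-C.$$

Together with (3.9), this yields $(2+6\pi\overline\lambda/\underline\lambda)\Lambda_n\ge\Sigma_n-C$.

For the second orbit, (3.9) gives $\Lambda_n'\ge-C$. Finally, Lemmas 2.5 and 2.6(ii) show that

$$s(y_{n+1},y_{n+1}')\le\frac{s(y_n,y_n')}{r_nr_n'}\qquad(n\ge n_0).$$

Hence $s(y_n,y_n')\le e^{-\Lambda_n-\Lambda_n'}$, and (ii) follows. □

We now turn this into a criterion which does not involve the orbit. The function $V(\varepsilon)=\sup(\varepsilon g-f)$ is convex and nondecreasing on $[0,\infty[$, with $V(0)=0$. Because of the curvature, it cannot vanish to infinite order at $0$ unless it vanishes identically or the minimiser is unique.

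**Lemma 3.3.** *If $f$ has more than one minimiser, there is $K$ such that $V(2\varepsilon)\le KV(\varepsilon)$ for all $\varepsilon>0$.*

*Proof.* Take two minimisers at distance $L>0$, and put $\rho=\cos(L/4)<1$. Given $x\in\operatorname{dom}f$, one of them is at distance at least $L/2$ from $x$. The midpoint $z$ of $x$ and this minimiser satisfies $f(z)\le f(x)/2$ and, by (2.1), $g(z)\ge g(x)/(2\rho)$. Hence $V(\rho\varepsilon)\ge V(\varepsilon)/2$. It suffices to iterate this inequality. □

We also need a selection lemma. Its proof adapts the recursion over hyperplanes which Bansal et al. [3] used for chasing nested convex bodies.

**Lemma 3.4.** *Let $E_1\supset E_2\supset\cdots$ be a finite or infinite sequence of nonempty compact convex sets in $\mathbb R^j$. There are points $v_n\in E_n$ such that*

$$\sum_n|v_{n+1}-v_n|\le C_j\operatorname{diam}E_1,\qquad\ell(v_n)\ge3^{-j}\max_{E_n}\ell$$

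*for every affine function $\ell$ which is nonnegative on $E_n$. Here $C_j$ depends only on $j$.*

*Proof.* We use induction, the case $j=0$ being trivial. Let $\Phi(E)$ be the sum of the widths of $E$ in the coordinate directions, so that $\operatorname{diam}E\le\Phi(E)\le j\operatorname{diam}E$. We divide the indices into consecutive blocks.

Suppose that a block begins at $i$. If $E_i$ is a point, all remaining choices are forced. Otherwise, take a coordinate in which $E_i$ has its largest width $W$, and let $H$ be the hyperplane bisecting the corresponding slab. The block consists of those $n\ge i$ for which $E_n$ has width at least $3W/4$ in this coordinate.

Such an $E_n$ lies within $W/2$ of $H$ and extends at least $W/4$ on each side of $H$. For each $z\in E_n$, there are thus $z'\in E_n$ and $t\in[1/3,1]$ with $tz+(1-t)z'\in H$. Hence $\max_{E_n\cap H}\ell\ge\frac13\max_{E_n}\ell$. Within the block, we choose $v_n$ by applying the induction hypothesis to the sets $E_n\cap H$.

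The path within the block, together with the step to the next block, has length at most $(C_{j-1}+1)\Phi(E_i)$. From the start of one block to the start of the next, $\Phi$ is multiplied by at most $1-1/(4j)$. We may therefore take $C_j=4j^2(C_{j-1}+1)$. □

**Theorem 3.5.** *Suppose that $f$ has more than one minimiser.*

(i) *If $\sum_nV(\alpha_n)<\infty$, then every orbit $\Delta$-converges to a minimiser. For $p\in\operatorname{Min}f$ and $\delta>0$, the orbit with $x_m=p$ satisfies $\sup_nd(p,y_n)\le\delta$ if $m$ is large enough. In particular, the algorithm does not forget its initial point.*

(ii) *Let $X$ be a closed convex subset of $\mathbb S^N$ of diameter at most $\pi/2$, and let $\{\alpha_n\}$ be nonincreasing. Then the algorithm forgets its initial point if and only if $\sum_nV(\alpha_n)=\infty$.*

*Proof.* (i) Whenever (3.1) holds, (3.6) and Lemma 3.3 give

$$k_ng(y_{n+1})+s(p,y_{n+1})-s(p,y_n)\le6\alpha_ng(y_{n+1})-\frac{2\underline\lambda}{3\pi}f(y_{n+1})\le K_1V(\alpha_n),\tag{3.11}$$

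where $K_1$ does not depend on the orbit. Thus $\{\Sigma_n\}$ is bounded, and Theorem 3.2(i) applies.

We may assume that $\delta\le\pi/8$. Take $m$ so large that $\alpha_n\le1/8$ for $n\ge m$ and $K_1\sum_{n\ge m}V(\alpha_n)\le1-\cos\delta$. If $x_m=p$, then $y_m=p$. As long as $d(p,y_n)\le\delta$, we have $D_{n+1}\le d(p,x_{n+1})\le\pi/4$, so (3.11) is valid. By induction, $s(p,y_n)\le1-\cos\delta$ for all $n\ge m$.

(ii) By (i), we only need to consider $\sum_nV(\alpha_n)=\infty$. Put $\theta=3^{-N-1}$, choose $\delta>0$ with $\theta/\delta\ge\overline\lambda K+1$, and put $\beta_n=\delta\alpha_n$. The sets

$$E_n=\{tz\mid0\le t\le1,\ z\in X,\ f(z)\le V(2\beta_n)\}\subset\mathbb R^{N+1}$$

are compact, convex and nested. A maximiser $z_n$ of $\beta_ng-f$ satisfies

$$g(z_n)\ge V(\beta_n)/\beta_n,\qquad f(z_n)\le V(2\beta_n)-2V(\beta_n).$$

In particular, $z_n\in E_n$.

Take $v_n$ from Lemma 3.4 and fix $p\in\operatorname{Min}f$. The functions $\langle p,\cdot\rangle$ and $\langle u,\cdot\rangle$ are nonnegative on $E_n$. Hence $|v_n|\ge\theta$, and the points $w_n=v_n/|v_n|\in X$ satisfy

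$$\sum_nd(w_n,w_{n+1})<\infty,\qquad g(w_n)\ge\theta V(\beta_n)/\beta_n,\qquad f(w_n)\le KV(\beta_n).$$

For any orbit and all large $n$, it follows that $k_ng(w_n)-\nu_nf(w_n)\ge V(\beta_n)$. By (3.5),

$$V(\beta_n)\le3\alpha_ng(y_{n+1})+s(w_n,y_n)-s(w_{n+1},y_{n+1})+d(w_n,w_{n+1}).$$

Lemma 3.3 gives $\sum_nV(\beta_n)=\infty$. Therefore $\Sigma_n\to\infty$, and Theorem 3.2(ii) completes the proof. □

For quadratic growth, neither finite dimension nor monotonicity is needed. Note that the first hypothesis below forces $d(u,\operatorname{Min}f)=\pi/2$. At this distance it holds whenever $f\ge a\,d(\cdot,\operatorname{Min}f)^2$.

**Theorem 3.6.** *Suppose that $f$ has more than one minimiser and that, for some $a,b>0$:*

- *$f(z)\ge a\cos^2d(u,z)$ for all $z\in X$;*
- *$f(\gamma(t))\le bt^2$ for all small $t\ge0$, where $\gamma$ is the unit speed geodesic from some minimiser $p$ to $u$.*

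*Then the algorithm forgets its initial point if and only if $\sum_n\alpha_n^2=\infty$.*

*Proof.* Since $V(\varepsilon)\le\varepsilon^2/(4a)$, necessity follows from Theorem 3.5(i). For sufficiency, Theorem 3.2(ii) reduces the problem to showing that $\sum_n\alpha_n^2<\infty$ if $\{\Sigma_n\}$ is bounded for some orbit.

In this case, (3.6) gives $\sum_nf(y_n)<\infty$. By (3.10) and (3.3),

$$s(y_n,y_{n+1})\le\nu_nf(y_n)+k_ng(y_{n+1}),$$

so $\sum_nd(y_n,y_{n+1})^2<\infty$.

Put $w_n=\gamma(\delta\alpha_n)$ with a small fixed $\delta>0$. Since $g(\gamma(t))=\sin t$, we have $k_ng(w_n)-\nu_nf(w_n)\ge\delta\alpha_n^2/2$ for large $n$. Lemma 2.1, applied to the quadrilateral $w_n,y_{n+1},y_n,p$, gives

$$\begin{aligned}s(w_n,y_n)-s(w_n,y_{n+1})-s(p,y_n)+s(p,y_{n+1})&\le\langle\bar w_n-\bar p,\ \bar y_{n+1}-\bar y_n\rangle\\&\le\delta\alpha_nd(y_n,y_{n+1})\\&\le\delta\alpha_n^2/4+\delta\,d(y_n,y_{n+1})^2.\end{aligned}$$

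Thus (3.5) yields

$$\delta\alpha_n^2/4\le3\alpha_ng(y_{n+1})+s(p,y_n)-s(p,y_{n+1})+\delta\,d(y_n,y_{n+1})^2.$$

The right-hand side has bounded partial sums. □

## 4 The limit point

In this section, we suppose that $f$ has more than one minimiser and that $d(u,\operatorname{Min}f)=\pi/2$. Points with $\varepsilon g-f\ge0$ satisfy $f\le\varepsilon$, so Corollary 2.4 gives $V(\varepsilon)=o(\varepsilon)$ as $\varepsilon\searrow0$. By Lemma 3.3, either $V\equiv0$ or $V>0$ on $]0,\infty[$.

In the latter case, we call $p$ a *flattest minimiser* if there is a curve $w\colon\,]0,\varepsilon_0]\to X$ of finite length such that

$$\lim_{\varepsilon\searrow0}w(\varepsilon)=p,\qquad\lim_{\varepsilon\searrow0}\frac{\varepsilon g(w(\varepsilon))-f(w(\varepsilon))}{V(\varepsilon)}=1.$$

Such a point is a minimiser, since $f(w(\varepsilon))\le\varepsilon$ for small $\varepsilon$. Example 4.3 explains the name. The idea of comparing an orbit with a curve of finite length comes from Attouch and Cominetti [1].

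**Theorem 4.1.** *Let $p$ be a flattest minimiser. If $\{\alpha_n/\lambda_{n+1}\}$ is nonincreasing and $\sum_nV(\alpha_n)=\infty$, then every orbit converges to $p$. In particular, there is at most one flattest minimiser.*

*Proof.* By Lemma 3.1 and Corollary 2.4, $\nu_n/\lambda_{n+1}\to1/2$ and $d(u,y_n)\to\pi/2$. Put

$$\varepsilon_n=k_n/\nu_n,\qquad\bar\varepsilon_n=\vartheta\alpha_n/\lambda_{n+1},$$

where $\vartheta=\pi$ for $\oplus$ and $\vartheta=2$ for $\overset1\oplus$. Then $\varepsilon_n/\bar\varepsilon_n\to1$. Since $\{\bar\varepsilon_n\}$ is nonincreasing, the points $w_n=w(\bar\varepsilon_n)$, defined for large $n$, satisfy $\sum_nd(w_n,w_{n+1})<\infty$.

Convexity and Lemma 3.3 give $V(t\varepsilon)\le(1+K(t-1))V(\varepsilon)$ for $1\le t\le2$. Hence $V(\varepsilon_n)/V(\bar\varepsilon_n)\to1$. Moreover, $\bar\varepsilon_ng(w_n)\le V(2\bar\varepsilon_n)\le KV(\bar\varepsilon_n)$ for large $n$. It follows that

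$$\varepsilon_ng(w_n)-f(w_n)=(1+o(1))V(\varepsilon_n).\tag{4.1}$$

Put $\beta_n=\nu_nV(\varepsilon_n)$, so that $\sum_n\beta_n=\infty$, and put $l_n=d(w_n,y_{n+1})$. Since $\cos l_n\le\sigma(l_n)\le1$, inequalities (3.4) and (2.2) and relation (4.1) give

$$\begin{aligned}s(w_n,y_n)-s(w_n,y_{n+1})&\ge\nu_n\big(\varepsilon_ng(w_n)-f(w_n)-\sigma(l_n)V(\varepsilon_n)\big)\\&\ge\beta_n\big(\tfrac13s(w_n,y_{n+1})-o(1)\big).\end{aligned}$$

Given $\delta>0$, the numbers $t_n=\max\{s(w_{n-1},y_n)-\delta,0\}$ therefore satisfy

$$(1+\beta_n/3)\,t_{n+1}\le t_n+d(w_{n-1},w_n)$$

for large $n$. Thus $\{t_n\}$ converges and $\sum_n\beta_nt_{n+1}<\infty$, so $t_n\to0$. As $\delta$ is arbitrary and $w_n\to p$, both $\{y_n\}$ and $\{x_n\}$ converge to $p$.

Uniqueness follows by taking $\lambda_n=1$ and a sufficiently slowly decreasing $\{\alpha_n\}$. □

**Corollary 4.2.** *Let $X$ be a closed convex subset of $\mathbb S^N$ of diameter at most $\pi/2$, and let the graph of $f|_{\operatorname{dom}f}$ be semialgebraic. Suppose that $\{\lambda_n\}$ is constant and $\{\alpha_n\}$ is nonincreasing. Then every orbit converges to a minimiser.*

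*If $V\not\equiv0$, there are a flattest minimiser $p$, a constant $c>0$ and a rational number $r>1$ with $V(\varepsilon)\sim c\varepsilon^r$ as $\varepsilon\searrow0$. All orbits converge to $p$ if and only if $\sum_n\alpha_n^r=\infty$.*

*Proof.* We use three standard facts of semialgebraic geometry (see [4]). A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of $\varepsilon>0$ is continuous and monotone near $0$. If it is positive there, it is asymptotic to $c\varepsilon^r$ with $c>0$ and $r$ rational.

Suppose that $V\not\equiv0$. Since $g=\langle u,\cdot\rangle$, the function $V$ is semialgebraic, and $V(\varepsilon)=o(\varepsilon)$ gives $r>1$. A semialgebraic selection $w(\varepsilon)$ of maximisers of $\varepsilon g-f$ has bounded monotone coordinates near $0$, and hence finite length. So a flattest minimiser exists.

All assertions now follow from Theorems 3.5(i) and 4.1, since $\Delta$-convergence implies convergence in a compact space. □

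**Example 4.3.** Suppose that $\operatorname{dom}f$ is compact and that $f=ag^q$ on it, where $q>1$ and $a$ is a continuous positive function. Let $p$ minimise $a$ over $\operatorname{Min}f$, and suppose that an initial segment of $[p,u]$ lies in $\operatorname{dom}f$.

Points with $\varepsilon g-f\ge0$ approach $\operatorname{Min}f$ uniformly as $\varepsilon\searrow0$. Hence

$$V(\varepsilon)\le(1+o(1))\max_{h\ge0}\left(\varepsilon h-a(p)h^q\right).$$

This bound is attained asymptotically at the point of $[p,u]$ where $g=(\varepsilon/(qa(p)))^{1/(q-1)}$. Thus $p$ is the flattest minimiser, and $V(\varepsilon)$ is of exact order $\varepsilon^{q/(q-1)}$.

Without a flattest minimiser, forgetting the initial point need not lead to convergence.

**Theorem 4.4.** *Let $X=\{z\in\mathbb S^2\mid z_1,z_2,z_3\ge0\}$ and $u=(0,0,1)$. Let $\{\lambda_n\}$ be constant, and let $\{\alpha_n\}$ be nonincreasing with $\sum_n\alpha_n^2=\infty$. Then there is a function $f$ which satisfies the hypotheses of Theorem 3.6, is comparable to $d(\cdot,\operatorname{Min}f)^2$ on its domain, and has no convergent orbit.*

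*Proof.* Put $v=(1,1,0)/\sqrt2$, $W(z)=\langle z,v\rangle$ and $Z(z)=(z_1-z_2)/\sqrt2$. Let

$$\Omega=\{z\in X\mid d(z,v)\le\arctan(1/3)\}$$

and $\delta=1/100$. For $\tau\in C^2(\mathbb R)$ with $|\tau|,|\tau'|,|\tau''|\le\delta$, define

$$f_\tau=g^2W^{-3}e^{\Psi},\qquad\Psi=\tau(\log g)Z,$$

on $\Omega\cap\{g>0\}$. Put $f_\tau=0$ on the arc $S=\Omega\cap\{g=0\}$, and $f_\tau=\infty$ outside $\Omega$. On $\Omega$, this function is continuous and comparable to $d(\cdot,S)^2=\arcsin^2g$.

We first show that $f_\tau$ is convex. Along a unit speed geodesic in $\Omega\cap\{g>0\}$, put $P=g'/g$ and $Q=W'/W$. Then $P'=-1-P^2$, $Q'=-1-Q^2$ and $|Q|\le1/3$. Also $|Z|,|Z'|\le1$ and $Z''=-Z$, so

$$|\Psi'|\le\delta(1+|P|),\qquad|\Psi''|\le3\delta(1+P^2).$$

Consequently,

$$\begin{aligned}\frac{f_\tau''}{f_\tau}&=2(P-3Q)^2+1-6Q^2+2(2P-3Q)\Psi'+(\Psi')^2+\Psi''\\&\ge\left(\tfrac19-11\delta\right)(1+P^2)>0.\end{aligned}$$

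Convexity follows by continuity, and $f_\tau$ satisfies the hypotheses of Theorem 3.6.

Suppose that $\tau=\pm\delta$ near $-\infty$. Then Example 4.3 applies with $q=2$. In the signed arc length $\theta$ from $v$, the coefficient on $S$ is $\cos^{-3}\theta\,e^{\pm\delta\sin\theta}$. Its minimiser $p_\pm$ is the interior point of $S$ given by $3\sin\theta=\mp\delta\cos^2\theta$, so $p_+\ne p_-$. By Theorem 4.1, every orbit for $f_\tau$ converges to $p_\pm$.

Now fix $x_1=v$ and start with $\tau_0\equiv\delta$. Suppose that $\tau_j$ equals $(-1)^j\delta$ near $-\infty$. Choose $n_j$, larger than the earlier indices, such that the orbit for $f_{\tau_j}$ has $y_{n_j}$ within $d(p_+,p_-)/3$ of its limit. Next choose $t_j<-j$, smaller than the earlier thresholds, such that:

- $\tau_j$ is constant on $]-\infty,t_j]$;
- $t_j<\log g(y_n)$ for all $n\le n_j$ with $g(y_n)>0$.

Let $\tau_{j+1}$ agree with $\tau_j$ on $[t_j,\infty[$ and pass to the opposite constant below $t_j$, slowly enough to keep the bounds on the derivatives. The functions $\tau_j$ stabilise on every half-line $[t,\infty[$, and so define a function $\tau$ with the same bounds.

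For $n\le n_j$, the functions $f_\tau$ and $f_{\tau_j}$ have the same value and directional derivatives at the point $y_n$ of the orbit for $f_{\tau_j}$. Indeed, they agree near $y_n$ if $g(y_n)>0$. Otherwise both are $O(d(\cdot,y_n)^2)$ on $\Omega$. Since resolvents minimise convex functions, induction on $n$ shows that the two orbits agree up to $y_{n_j}$.

The orbit for $f_\tau$ thus visits disjoint closed neighbourhoods of $p_+$ and $p_-$ infinitely often. By Theorem 3.6, every other orbit is asymptotic to it, so none converges. □

For comparison, suppose that $d(u,\operatorname{Min}f)<\pi/2$, and let $p$ be the closest minimiser. Corollary 2.4 gives $V(\varepsilon)\sim\varepsilon g(p)$. Then (4.1) holds with $w_n=p$, and the rest of the proof of Theorem 4.1 shows that $\sum_n\alpha_n=\infty$ suffices for convergence to $p$, for either convex combination. Under our bounds on $\{\lambda_n\}$, the squares of the coefficients therefore matter only at the critical distance.

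For arbitrary $f$, we have proved the criterion $\sum_nV(\alpha_n)=\infty$ only on finite dimensional spheres and for nonincreasing coefficients. We leave open what should replace it in general CAT(1) spaces.
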